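# The weighted partial copula test with nearest neighbors: exact rate, level, and a one-third threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bianchi, Elgui and Portier test conditional independence with a weighted partial copula built on nearest neighbor margins. They conjecture that their rate of convergence can be improved, and they give no guarantee for the level of their bootstrap. We study both questions for a Gaussian weight and $k=\lfloor n^\kappa\rfloor$ neighbors. Suppose that the conditional margins and copula have Lipschitz first derivatives on the probability scale, and that the covariate density on $[0,1]^d$ is bounded above and below and $\gamma$-Hölder. With $h=(k/n)^{1/d}$, the worst-case uniform error of the estimator has exact order
$$n^{-1/2}+k^{-1}+h^2+h^{1+3\gamma}.$$
The last term comes from a net drift of nearest neighbor averaging. For $d=1$ and $\kappa$ in an explicit window, the bootstrap test has asymptotically exact level and power against $n^{-1/2}$-alternatives. For $\gamma<1/3$ this window is sharp up to its endpoints. Over the class of laws allowed in the original paper, with ties treated as its definitions prescribe, the size tends to one for every $(d,\kappa)\ne(1,1/2)$. A modified statistic with undersmoothed margins is valid in every dimension, without smoothness of the density, when the margins are $s$-Hölder with $s>d/4$.

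## 1 Introduction

Consider real random variables $Y_1,Y_2$ with continuous conditional distribution functions $F_1,F_2$ given a covariate $X\in\mathbb R^d$. They are conditionally independent exactly when the conditional ranks $F_j(Y_j|X)$ have the product copula for almost every value of $X$. Bianchi, Elgui and Portier (2020), henceforth BEP, average the departure from this copula against translates of a weight function. The result is the *weighted partial copula*. They estimate the ranks by nearest neighbors, form a Cramér–von Mises statistic, and calibrate it by sampling from the product of the estimated margins.

The purpose of averaging is to escape the slow convergence of the margins. The bound proved by BEP does not achieve this: up to a logarithm it is the rate $k^{-1/2}+h$ of the margins, where $h=(k/n)^{1/d}$. They conjecture that it can be improved. They also leave open whether the test holds its level.

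This paper analyzes their estimator and their bootstrap without modification, for a Gaussian weight and $k=\lfloor n^\kappa\rfloor$. For smooth conditional laws and a $\gamma$-Hölder design density bounded above and below, the exact worst-case rate is $n^{-1/2}+k^{-1}+h^2+h^{1+3\gamma}$. Averaging therefore always squares the stochastic error of the margins, but it squares their bias only when $\gamma\ge1/3$. The reason is that the nearest neighbor relation is not symmetric. On a rough design, a random neighbor of a random point lies in a preferred direction. This drift turns out to be cubic in the local oscillation of the density.

The same analysis applies to the bootstrap. It proves validity and local power for $d=1$ in a window of values of $\kappa$, and it reveals two mechanisms of failure. The bootstrap can underestimate the drift, and for $\kappa<1/2$ it underestimates the effect of ties. Together these make the worst-case size tend to one under the assumptions of BEP, except possibly at $(d,\kappa)=(1,1/2)$. We end with a modified statistic that avoids both problems when the margins have Hölder smoothness above $d/4$.

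**Related literature.** Gijbels et al. (2015) obtain a root-$n$ limit for the unweighted partial copula under high-level conditions on the margins. Portier and Segers (2018) give the first fully nonparametric result. They assume a scalar covariate with a smooth density and a copula that does not depend on it, and they smooth the margins in $y$ as well as in $x$. They explain why their Donsker-class argument does not reach unsmoothed margins. Bianchi et al. (2023) obtain a null limit for the weighted process with smoothed local linear margins. To our knowledge, neither the exact rate with nearest neighbors nor the level of this bootstrap was known.

Other tests based on conditional ranks or integrated criteria are given by Song (2009), Petersen and Hansen (2021), Cai et al. (2022) and Song and Yuan (2026). Kim et al. (2022) and Chen et al. (2026) study local permutations, which are a different resampling scheme. For matching estimators, Abadie and Imbens (2006, 2008) found that nearest neighbor bias can dominate and that resampling with replacement can fail. Our treatment of the drift uses the distance to a measure of Chazal et al. (2011). The exponent $1/3$ arises from a cubic flux, as it does in the work of Constantin et al. (1994) on Onsager's conjecture.

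**Outline.** Section 2 recalls the test and Section 3 states the results. The proofs are in the appendices.

## 2 The weighted partial copula test

### 2.1 Set-up and definitions

Let $(X_i,Y_{i1},Y_{i2})$, $i\le n$, be independent copies of $(X,Y_1,Y_2)$. The covariate has a density $f$ on $S_X=[0,1]^d$, and each $F_j(\cdot|x)$ is continuous. Put $U_j=F_j(Y_j|X)$, and let $C(\cdot|x)$ be the distribution function of $\mathbf U=(U_1,U_2)$ given $X=x$. The null hypothesis $\mathcal H_0$ is $C(\mathbf u|x)=u_1u_2$. With $w_t(x)=e^{-\|t-x\|^2}$, the weighted partial copula is
$$W(\mathbf u,t)=E[\{C(\mathbf u|X)-u_1u_2\}w_t(X)].$$
It vanishes identically if and only if $\mathcal H_0$ holds (BEP, Lemma 1). The norms $\|\cdot\|_\infty$ and $\|\cdot\|_2$ refer to $(\mathbf u,t)\in[0,1]^2\times\mathbb R^d$.

### 2.2 The test statistic

Fix $0<\kappa<1$ and set
$$k=\lfloor n^\kappa\rfloor,\qquad p=k/n,\qquad h=p^{1/d}.$$
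Take the smallest closed Euclidean ball centered at $x$ that contains at least $k$ of the $X_i$. Let $\hat F_j(\cdot|x)$ be the empirical distribution function of the corresponding $Y_{ij}$. Put $\hat U_{ij}=\hat F_j(Y_{ij}|X_i)$. Let $\hat G_j$ be the empirical distribution function of $\hat U_{1j},\dots,\hat U_{nj}$, with generalized inverse $\hat G_j^-$. The estimator and the statistic are
$$\hat W_n(\mathbf u,t)=\frac1n\sum_{i=1}^n\Big(\mathbb 1\{\hat U_{i1}\le\hat G_1^-(u_1),\ \hat U_{i2}\le\hat G_2^-(u_2)\}-u_1u_2\Big)w_t(X_i),\qquad \hat T_n=\|\hat W_n\|_2^2 .$$
The $\hat U_{ij}$ take only $k$ values. We use this definition as it stands and do not break ties.

### 2.3 Bootstrap approximation

Draw $X^*$ uniformly among the $X_i$. Then draw $Y_1^*$ and $Y_2^*$ independently from $\hat F_1(\cdot|X^*)$ and $\hat F_2(\cdot|X^*)$. Applying Section 2.2 to $n$ independent such triples, with the margins estimated anew, gives $\hat W_n^*$ and $T_n^*$. Let $\xi_n(\alpha)$ be the $(1-\alpha)$-quantile of $T_n^*$ given the data, where $0<\alpha<1$. The test rejects when $\hat T_n>\xi_n(\alpha)$.

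## 3 Main results

### 3.1 The exact rate of the empirical weighted partial copula

Fix $K\ge2$ and $\gamma\in[0,1]$.

- **(B$_\gamma$)** On $S_X$, $K^{-1}\le f\le K$ and $|f(x)-f(z)|\le K\|x-z\|^\gamma$.
- **(L)** $\sup_y|F_j(y|x)-F_j(y|z)|\le K\|x-z\|$ for $j=1,2$.
- **(S)** For $j=1,2$, $F_j(y|z)=F_j(y|x)+\delta_j(F_j(y|x),x,z)$, where $\nabla_z\delta_j(v,x,z)$ is bounded by $K$ and $K$-Lipschitz on $[0,1]\times S_X^2$.
- **(C)** The derivatives $\dot C_j(\mathbf u|x)=\partial C(\mathbf u|x)/\partial u_j$ are $K$-Lipschitz on $[0,1]^2\times S_X$.

The assumptions of BEP are (B$_0$) and (L). Condition (S) implies (L). It holds, for $K$ large enough, in a location model with logistic errors and a twice continuously differentiable regression function. Condition (C) is automatic under $\mathcal H_0$. Let $\mathcal P_\gamma$ be the set of laws satisfying (B$_\gamma$), (S) and (C), and let $\mathcal P_\gamma^0$ be the subset where $\mathcal H_0$ holds.

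**Theorem 1.** *Let $\rho_n=n^{-1/2}+k^{-1}+h^2+h^{1+3\gamma}$.*

*(i) Uniformly over $\mathcal P_\gamma$, $\|\hat W_n-W\|_\infty=O_{\mathbb P}(\rho_n)$. For $\gamma=0$, (S) may be replaced by (L).*

*(ii) There are $c>0$ and laws $P_n\in\mathcal P^0_\gamma$ such that $\liminf_n P_n(\|\hat W_n\|_\infty\ge c\rho_n)\ge1/2$.*

*Remark 1.* The choice $\kappa=2/(d+2)$ is rate-optimal for Lipschitz margins, and the bound of BEP is then $n^{-1/(d+2)}$ up to a logarithm. Theorem 1 gives
$$\rho_n\asymp n^{-1/2}+n^{-\min(2,\,1+3\gamma)/(d+2)}.$$
So the conjectured improvement is polynomial over $\mathcal P_\gamma$ exactly when $\gamma>0$. The rate is parametric exactly when $d\le2$ and $\gamma\ge d/6$. For $d\ge3$, no value of $\kappa$ gives the parametric rate.

*Remark 2.* If the weight is constant and $C(\cdot|x)$ does not depend on $x$, the drift cancels. Under (B$_0$), (S) and (C), the estimated copula then has the usual linear expansion of an empirical copula, with remainder $O_{\mathbb P}(k^{-1}+h^2)+o_{\mathbb P}(n^{-1/2})$; see (5). For $d=1$ and $1/2<\kappa<3/4$, this is an analogue of the theorem of Portier and Segers (2018) for unsmoothed margins on the whole square. Our condition on the copula is stronger than theirs near the boundary.

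### 3.2 Level and power of the bootstrap test

Write $\chi_j(u)=\mathbb 1\{U_j\le u\}-u$ and
$$I_{\mathbf u,t}=w_t(X)\Big[\mathbb 1\{\mathbf U\le\mathbf u\}-u_1u_2-\sum_j\dot C_j(\mathbf u|X)\chi_j(u_j)\Big]-W(\mathbf u,t).$$
Let $\bar I_n$ be the sample mean of $I$. Under $\mathcal H_0$, $I_{\mathbf u,t}=w_t(X)\chi_1(u_1)\chi_2(u_2)$. In that case let $\mathbb G$ be the centered Gaussian process with the covariance of $I$, and let $q_\alpha$ be the $(1-\alpha)$-quantile of $\|\mathbb G\|_2^2$.

**Theorem 2.** *Suppose that $d=1$ and*
$$\frac12<\kappa<1-\frac1{2\min(2,\,1+3\gamma)}.\tag{1}$$

*(i) Uniformly over $\mathcal P_\gamma$, $\|\hat W_n-W-\bar I_n\|_\infty=o_{\mathbb P}(n^{-1/2})$.*

*(ii) $\sup_{P\in\mathcal P_\gamma^0}|P(\hat T_n>\xi_n(\alpha))-\alpha|\to0$.*

*(iii) Let $P_n$ have the design and margins of a fixed $P\in\mathcal P^0_\gamma$, and conditional copula density $1+n^{-1/2}\sigma(\mathbf u,x)$, where $\sigma$ is bounded and not almost everywhere zero. Put $\Theta=\sqrt n\,W_{P_n}$, which does not depend on $n$. The power against $P_n$ tends to $\mathbb P(\|\mathbb G+\Theta\|_2^2>q_\alpha)>\alpha$.*

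**Theorem 3.** *Let $d\ge1$.*

*(i) If $n^{-1/2}+k^{-1}+h^2=o(h^{1+3\gamma})$, then $\sup_{P\in\mathcal P_\gamma^0}P(\hat T_n>\xi_n(\alpha))\to1$.*

*(ii) If $\kappa<1/2$ and $P$ is the uniform law on $[0,1]^{d+2}$, then $P(\hat T_n>\xi_n(\alpha))\to1$.*

*Remark 3.* For $\gamma=0$, part (i) applies whenever $\kappa>1/(d+1)$. The size over the null laws satisfying (B$_0$) and (L) therefore tends to one for every $(d,\kappa)\ne(1,1/2)$. For $d=1$ and $\gamma<1/3$, it tends to one on both sides of the window (1). For $\kappa=2/(d+2)$ the results read as follows.

| Dimension | Conclusion |
|---|---|
| $d=1$ | exact asymptotic level if $\gamma>1/6$; size tends to one if $\gamma<1/6$ |
| $d=2$ | size tends to one if $\gamma<1/3$ |
| $d\ge3$ | rejection probability tends to one for independent uniform variables |

*Remark 4.* Part (i) uses one fixed regression model and a design density that changes with $n$. Part (ii) concerns one fixed law, but it depends on the treatment of ties in Section 2.

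### 3.3 The drift of nearest neighbor averaging

The exponent $1+3\gamma$ comes from a deterministic result that does not involve copulas. Define $\tau(x)$ by $P(X\in B(x,\tau(x)))=p$, and put
$$\mathcal Aq(x)=\frac1p\int_{B(x,\tau(x))}qf,\qquad m(x)=\frac1p\int_{B(x,\tau(x))}(z-x)f(z)\,dz .$$
Thus $m$ is the mean step from a point to a random neighbor. The mean of the second step is $\mathcal Am$, and this is the step that the bootstrap sees.

**Theorem 4.** *The following hold as $p\to0$, uniformly over functions $\psi:S_X\to\mathbb R^d$ that are bounded by one and $1$-Lipschitz.*

*(i) Under (B$_\gamma$),*
$$\Big|\int\langle\psi,m\rangle f\Big|+\Big|\int\langle\psi,\mathcal Am\rangle f\Big|=O(h^2+h^{1+3\gamma}).$$

*(ii) There is $c>0$ such that, for each small $p$, some density satisfying (B$_\gamma$) has*
$$\int\langle\psi,m\rangle f=J\int\psi_1+O(h^2),\qquad\int\langle\psi,\mathcal Am\rangle f=J^*\int\psi_1+O(h^2),$$
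*where $|J|\ge ch^{1+3\gamma}$ and $|J^*|\le|J|/2$.*

*Remark 5.* For a smooth regression function $q$, $\mathcal Aq-q=\langle\nabla q,m\rangle+O(h^2)$. Theorem 4 therefore also describes the bias of nearest neighbor regression, averaged over the design against a Lipschitz weight. The pointwise bound in the interior of the cube is only $O(h^{1+\gamma})$.

### 3.4 A statistic that is valid in every dimension

- **(H$_s$)** For each $y$, $x$ and $j$, the function $z\mapsto F_j(y|z)$ is within $K\|z-x\|^s$ of a polynomial of degree less than $s$, and within $K\|z-x\|^{s\wedge1}$ of $F_j(y|x)$.

Condition (L) is (H$_1$). For each $i$, order the other observations by distance to $X_i$. On the first $k$, fit a polynomial of degree less than $s$ to the indicators $\mathbb 1\{Y_{lj}\le y\}$ by least squares. Let $\tilde F_{ij}(y)$ be its value at $X_i$. Let $\hat Q_{ij}(u)$ be the empirical $u$-quantile of the $Y_{lj}$ among the next $k$. Set
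$$\check\chi_{ij}(u)=\mathbb 1\{Y_{ij}\le\hat Q_{ij}(u)\}-\tilde F_{ij}(\hat Q_{ij}(u)),\qquad\check W_n(\mathbf u,t)=\frac1n\sum_iw_t(X_i)\check\chi_{i1}(u_1)\check\chi_{i2}(u_2).$$
Under $\mathcal H_0$, the law of $\|\bar I_n\|_2$ given the $X_i$ is known and can be simulated from independent uniform variables. The modified test rejects when $\|\check W_n\|_2$ exceeds the $(1-\alpha)$-quantile of this law.

**Theorem 5.** *Let $s>d/4$ and $\kappa<1-d/(4s)$. Uniformly over the laws satisfying $\mathcal H_0$, (B$_0$) and (H$_s$), we have $\|\check W_n-\bar I_n\|_2=o_{\mathbb P}(n^{-1/2})$, and the rejection probability tends to $\alpha$. Around each such law, the local power is that of Theorem 2(iii).*

*Remark 6.* This repair combines known ideas: products of residuals (Shah and Peters, 2020) and undersmoothed fits on separate observations (Newey and Robins, 2018; McClean et al., 2024). See also Gao et al. (2026) for local polynomial debiasing of another test. The value $d/4$ is the known threshold for root-$n$ estimation of an expected conditional covariance (Robins et al., 2009).

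## Conclusion

For smooth conditional laws and polynomial $k$, the rate of the nearest neighbor weighted partial copula is now known exactly. It depends on the regularity of the design up to the exponent $1/3$. The original bootstrap is justified for a scalar covariate in the window (1), and Theorem 5 provides a replacement in higher dimensions when $s>d/4$. We have not determined the level of the original test outside the ranges of Theorems 2 and 3, or when $k$ is chosen by cross-validation.

## A An expansion for the sample and the bootstrap sample

**Notation.** Following Erdős et al. (2013), write $\zeta\prec a_n$, or $\zeta=O_\prec(a_n)$, if for every $\epsilon>0$ the probability of $|\zeta|>n^\epsilon a_n$ decays faster than any power of $n$. All bounds are uniform over the laws considered. The letter $c$ denotes positive constants, and $V_d$ is the volume of the unit ball.

Let $\mathcal G=\{w_t:t\in\mathbb R^d\}\cup\{1\}$. Bounds of type $\prec$ hold simultaneously for polynomially many variables. This makes them uniform in $\mathbf u$ and $g\in\mathcal G$ below, for three reasons: $\mathcal G$ has polynomial covering numbers, the $\hat U_{ij}$ are fractions with denominator at most $n$, and every interval of length $n^{-2}$ contains $O_\prec(1)$ of the $U_{ij}$.

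The region $\|t\|>\log n$ contributes less than any power of $n^{-1}$ to our processes. Uniform bounds therefore give $L^2$ bounds at the cost of a power of $\log n$.

Both samples have the form $(z_i,Y_{r_{i1}1},Y_{r_{i2}2})$, $i\le n$. In the original sample, $z_i=X_i$ and $r_{ij}=i$. In the bootstrap sample, $z_i=X_i^*$, and $r_{i1},r_{i2}$ are drawn independently among its $k$ nearest original points. Let $\mathcal D$ be the $\sigma$-field generated by the $X_r$, $z_i$ and $r_{ij}$. Given $\mathcal D$, the original responses remain independent with their conditional laws.

Let $N_i$ be the set of neighbors of $z_i$ among the $z_l$, and put $A_{il}=\mathbb 1\{l\in N_i\}/|N_i|$. In either sample,
$$\hat U_{ij}=\sum_lA_{il}\,\mathbb 1\{Y_{r_{lj}j}\le Y_{r_{ij}j}\}.$$
Finally, put $\Lambda=\max_{r,j}\#\{i:r_{ij}=r\}$, which equals $1$ in the original sample.

**Preliminary results.**

**Fact 1.** *Assume (B$_\gamma$). Outside an event whose probability decays faster than any power of $n$, both samples have the following properties.*

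*(a) All neighborhood radii are of order $h$, every cube of side $h$ contains $O(k)$ points, $\Lambda\le\log^2n$, and $k\le|N_i|\le k+\log^2n$.*

*(b) If a deterministic function $q$ varies by at most $b$ over distance $h$, then $\max_i|\sum_lA_{il}q(z_l)-\mathcal Aq(z_i)|\prec bk^{-1/2}$.*

*(c) The column sums $\pi_l=\sum_iA_{il}$ are $O(1)$. Outside a boundary strip of width $O(h)$, $\pi_l-1\prec h^\gamma+k^{-1/2}$.*

*Proof.* By Bernstein's inequality, the number of $X_r$ in a ball of radius $O(h)$ is within $O_\prec(\sqrt k)$ of its mean. After subtracting from $q$ its value at the center, the sum of $q(X_r)$ over the ball is within $O_\prec(b\sqrt k)$ of its mean. A second application, given the $X_r$, yields the same bounds for the bootstrap points. Enclosing each ball between two balls from a grid of mesh $n^{-2}$ makes these bounds uniform.

A ball of radius $r\le1$ centered in $S_X$ has probability of order $r^d$. This gives the radii, the counts, and $\pi_l=O(1)$. Each bootstrap multiplicity is then binomial with mean $O(1)$, which completes (a).

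The empirical neighborhood and $B(z_i,\tau(z_i))$ are concentric and differ by $O_\prec(\sqrt k)$ points. This gives (b).

Near an interior point $z_l$, all radii equal $\{p/(V_df(z_l))\}^{1/d}\{1+O_\prec(h^\gamma+k^{-1/2})\}$. The set $\{z_i:l\in N_i\}$ thus lies between two balls centered at $z_l$ with such radii. Counting their points gives (c). ∎

A Bahadur (1966) expansion has a remainder of order $k^{-3/4}$, which is too large for the bias. The following leave-one-out argument gives $k^{-1}$ and needs no smoothness.

**Fact 2.** *Let the $Y_r$ be independent with continuous distribution functions $F_r$, and let $c_r\le\bar c$ be probability weights. Put $\bar F=\sum c_rF_r$, $N(y)=\sum c_r\mathbb 1\{Y_r\le y\}$, and*
$$Q_r(u)=\inf\Big\{y:\ c_r+\sum_{r'\ne r}c_{r'}\mathbb 1\{Y_{r'}\le y\}>u\Big\}\in[-\infty,\infty].$$
*For $u\in[0,1]$, we have $N(Y_r)\le u$ if and only if $Y_r<Q_r(u)$. Moreover,*
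$$|E\bar F(Q_r(u))-u|\le2\bar c,\qquad E\{\bar F(Q_r(u))-u\}^2=O(\bar c).$$

*Proof.* The equivalence follows from right continuity. With $Q(u)=\inf\{y:N(y)>u\}$, we have $Q(u-\bar c)\le Q_r(u)\le Q(u)$ for every $r$.

The $Y_r$ are almost surely distinct, so $\sum_rc_r\mathbb 1\{N(Y_r)\le u\}\in[u-\bar c,u]$. Since $Q_r(u)$ is independent of $Y_r$, this sum has expectation $\sum_rc_rEF_r(Q_r(u))$. Hence
$$E\bar F(Q(u))\ge u-\bar c\quad(u\le1),\qquad E\bar F(Q(u-\bar c))\le u\quad(u\ge0).$$
Apply the first inequality at $u-\bar c$ and the second at $u+\bar c$ to bound the mean.

Hoeffding's inequality for $N(y)$ gives $\mathbb P(|\bar F(Q_r(u))-u|>\bar c+x)\le2e^{-2x^2/\bar c}$. This bounds the second moment. ∎

From now on we condition on $\mathcal D$ and work on the event of Fact 1. We assume (C) for the original sample and $\mathcal H_0$ for the bootstrap sample. Put
$$V_{ij}=U_{r_{ij}j},\qquad\chi_{ij}(u)=\mathbb 1\{V_{ij}\le u\}-u,\qquad e_{ij}=\sum_lA_{il}\chi_{lj}.$$
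In both cases $\mathbf V_i$ has distribution function $C(\cdot|z_i)$. Link two indices when they share $r_{\cdot1}$ or $r_{\cdot2}$. Coloring this graph splits the $\mathbf V_i$ into at most $2\Lambda$ families of independent vectors. We apply concentration inequalities within these families.

We treat (S) and (L) together, through two numbers $\lambda,\lambda_0=O(h)$.

- Under (S), put $\beta_{ij}(v)=\sum_lA_{il}\delta_j(v,X_{r_{ij}},X_{r_{lj}})$ and $\lambda_0=0$. Let $\lambda$ be a deterministic bound on the Lipschitz constants in $v$ of these $\delta_j$. They vanish at $0$ and $1$, so they are also bounded by $\lambda$.
- Under (L) alone, put $\beta_{ij}=0$ and $\lambda=0$. Let $\lambda_0$ bound $|F_j(y|X_{r_{lj}})-F_j(y|X_{r_{ij}})|$ for $l\in N_i$.

In either case, with $v=F_j(y|X_{r_{ij}})$,
$$\sum_lA_{il}F_j(y|X_{r_{lj}})=v+\beta_{ij}(v)+O(\lambda_0).\tag{2}$$
Let $\varepsilon_n$ denote any term that is $O_\prec(n^{-c}\{n^{-1/2}+k^{-1}+\lambda^2+\lambda_0\})$ for some $c>0$. For $g\in\mathcal G$, define
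$$H(\mathbf u,g)=\frac1n\sum_ig(z_i)\mathbb 1\{\hat{\mathbf U}_i\le\mathbf u\},\qquad D(\mathbf u,g)=\frac1n\sum_{i,j}g(z_i)\dot C_j(\mathbf u|z_i)\beta_{ij}(u_j),$$
$$Z(\mathbf u,g)=\frac1n\sum_ig(z_i)\Big[\mathbb 1\{\mathbf V_i\le\mathbf u\}-C(\mathbf u|z_i)-\sum_j\dot C_j(\mathbf u|z_i)e_{ij}(u_j)\Big].$$

**Lemma 6.** *Uniformly in $\mathbf u$ and $g$,*
$$E[H(\mathbf u,g)|\mathcal D]=\frac1n\sum_ig(z_i)C(\mathbf u|z_i)-D(\mathbf u,g)+O(\Lambda/k+\lambda^2+\lambda_0).$$

*Proof.* Apply Fact 2 to each $\hat U_{ij}$, with $\bar c=\Lambda/k$. Put $q_{ij}=F_j(Q_{r_{ij}}(u_j)|X_{r_{ij}})$. Almost surely, $\hat U_{ij}\le u_j$ if and only if $V_{ij}\le q_{ij}$. The pair $\mathbf q_i$ is independent of $\mathbf V_i$, so the indicator in $H$ has mean $E\,C(\mathbf q_i|z_i)$.

By (2) and Fact 2,
$$E(q_{ij}-u_j)^2=O(\bar c+\lambda^2+\lambda_0^2),\qquad Eq_{ij}=u_j-\beta_{ij}(u_j)+O(\bar c+\lambda_0+\lambda E|q_{ij}-u_j|).$$
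A Taylor expansion of $C(\cdot|z_i)$ finishes the proof. ∎

**Lemma 7.** *Uniformly in $\mathbf u$ and $g$, $H-E[H|\mathcal D]=Z+\varepsilon_n$.*

*Proof.* Put $\eta=k^{-1/2}+\lambda+\lambda_0$ and $\zeta=\sqrt{\eta/k}+\eta^2+\lambda_0$.

*Step 1: linearizing the ranks.* Bernstein's inequality gives, uniformly,
$$|e_{ij}(v)-e_{ij}(v')|\prec\sqrt{|v-v'|/k}+k^{-1},\qquad e_{ij}(0)=e_{ij}(1)=0.\tag{3}$$
Condition on $y=Y_{r_{ij}j}$. Subtracting the left side of (2) from $\hat U_{ij}$ leaves $\sum_lA_{il}\chi_{lj}(F_j(y|X_{r_{lj}}))$. Each argument here is within $\eta$ of $V_{ij}$. Bernstein's inequality therefore gives
$$\hat U_{ij}=V_{ij}+\beta_{ij}(V_{ij})+e_{ij}(V_{ij})+O_\prec(\zeta).$$

In particular $\hat U_{ij}-V_{ij}\prec\eta$. When $V_{ij}$ is that close to $u_j$, (3) lets us evaluate $\beta_{ij}$ and $e_{ij}$ at $u_j$ instead. Otherwise $\hat U_{ij}$ and $V_{ij}$ lie on the same side of $u_j$. Thus, for any $\epsilon>0$, the event $\{\hat U_{ij}\le u_j\}$ lies between the two events
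$$\{V_{ij}\le u_j-\beta_{ij}(u_j)-e_{ij}(u_j)\pm n^\epsilon\zeta\}.\tag{4}$$
By (3) and $|\beta_{ij}(u)|\le\lambda\min(u,1-u)$, the midpoint of these thresholds is within $O_\prec(k^{-1})$ of $[0,1]$. Truncating them to $[0,1]$ thus does not change the order of the error.

*Step 2: one cell.* Partition $S_X$ into cubes of side of order $h$. For such a cube $E$, put
$$T_E=\sum_{z_i\in E}g(z_i)\Big[\mathbb 1\{\hat{\mathbf U}_i\le\mathbf u\}-\mathbb 1\{\mathbf V_i\le\mathbf u\}+\sum_j\dot C_j(\mathbf u|z_i)(e_{ij}+\beta_{ij})(u_j)\Big].$$
Divide the original indices into $M=\lceil\eta^{-1/3}\rceil$ classes, each with $O(k/M)$ points in every cube. Fix two classes, possibly equal. Let $\mathcal I$ be the set of $i$ with $z_i\in E$ for which $r_{i1}$ and $r_{i2}$ belong to these respective classes.

Delete from each $e_{ij}$ the terms coming from the two classes. By Hoeffding's inequality this changes it by $O_\prec((kM)^{-1/2})$. After widening (4) by that amount, we have thresholds $\mathbf q_i^\pm$ that depend only on the other classes.

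Condition on those other classes. For $i\in\mathcal I$, the variable $\mathbb 1\{\mathbf V_i\le\mathbf q_i^\pm\}-\mathbb 1\{\mathbf V_i\le\mathbf u\}$ has variance $O(n^\epsilon\eta)$. By (C), its mean is
$$-\sum_j\dot C_j(\mathbf u|z_i)(e_{ij}+\beta_{ij})(u_j)+O\big(n^{2\epsilon}\{\zeta+(kM)^{-1/2}\}\big).$$
Bernstein's inequality bounds the centered weighted sum over $\mathcal I$ by $n^{2\epsilon}(\sqrt{|\mathcal I|\eta}+1)$. Sum over the $M^2$ pairs of classes. Since $g\ge0$ and $\epsilon$ is arbitrary,
$$T_E\prec M\sqrt{k\eta}+M^2+\sqrt{k/M}+k\zeta=O\big(\sqrt k\,\eta^{1/6}+k\eta^2+k\lambda_0\big).$$

*Step 3: summing over cells.* The variable $T_E$ depends only on observations within distance $O(h)$ of $E$. The $O(n/k)$ cubes therefore split into a bounded number of families within which the $T_E$ are independent. Also $|T_E|=O(n)$. Truncation at the bound of Step 2 and Hoeffding's inequality give
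$$H-E[H|\mathcal D]-Z=\frac1n\sum_E(T_E-E[T_E|\mathcal D])\prec n^{-1/2}\eta^{1/6}+\sqrt p\,(\eta^2+\lambda_0).\qquad∎$$

**Proposition 8.** *Let $\mathbf u^{(1)}=(u_1,1)$, $\mathbf u^{(2)}=(1,u_2)$ and $\Gamma_j=\int g\,\dot C_j(\mathbf u|\cdot)f$. Uniformly in $\mathbf u$ and $g$,*
$$H(\hat{\mathbf G}^-(\mathbf u),g)=\frac1n\sum_ig(z_i)C(\mathbf u|z_i)+(Z-D)(\mathbf u,g)-\sum_j\Gamma_j\,(Z-D)(\mathbf u^{(j)},1)+R_n,\tag{5}$$
*where $R_n=O(\Lambda/k+\lambda^2+\lambda_0)+\varepsilon_n$.*

*Proof.* Lemmas 6 and 7 expand $H$ with a remainder of the form $R_n$. By Fact 1(c) and Bernstein's inequality, $Z\prec n^{-1/2}$ and
$$Z(\mathbf v,g)-Z(\mathbf u,g)\prec\sqrt{\|\mathbf v-\mathbf u\|/n}+n^{-1}.$$
The function $D$ is $O(\lambda)$ and $O(\lambda)$-Lipschitz in $\mathbf u$.

If some $u_j=0$, all the main terms of (5) vanish. Otherwise put $v_j=\hat G_j^-(u_j)$, so that $\hat G_j(v_j-)\le u_j\le\hat G_j(v_j)$. Since $\hat G_j(u_j)=H(\mathbf u^{(j)},1)$, the expansion of $H$ first gives $v_j-u_j=O(\lambda)+O_\prec(n^{-1/2})+R_n$. The continuity bounds then give
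$$v_j-u_j=-(Z-D)(\mathbf u^{(j)},1)+R_n.$$
Now expand $H(\mathbf v,g)$, use the continuity bounds again, and apply Taylor's formula to $C(\mathbf v|z_i)$. The coefficient of $v_j-u_j$ is $\Gamma_j+O_\prec(n^{-1/2})$. ∎

In the setting of Remark 2, $\Gamma_j=\dot C_j(\mathbf u)$, and all terms involving $e_{ij}$ or $\beta_{ij}$ cancel in (5). This proves the remark.

**End of the expansion.** We simplify $Z$ and $D$ in turn.

In the original sample, $Z$ is an average of independent, bounded, centered processes. They are built from indicators of quadrants and from coefficients that are Lipschitz in $(\mathbf u,g)$. Their covering numbers are polynomial, so symmetrization and Dudley's bound give $\sup|Z|=O_{\mathbb P}(n^{-1/2})$. The same argument gives $\|\bar I_n\|_\infty=O_{\mathbb P}(n^{-1/2})$ and, uniformly,
$$\frac1n\sum_iw_t(X_i)\{C(\mathbf u|X_i)-u_1u_2\}=W(\mathbf u,t)+O_{\mathbb P}(n^{-1/2}).$$

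In either sample, replacing $e_{ij}$ by $\chi_{ij}$ changes $Z$ by $n^{-1}\sum_{l,j}\theta_{lj}\chi_{lj}(u_j)$. The coefficients are $\mathcal D$-measurable and satisfy $\theta_{lj}=O(h+|\pi_l-1|)$. If $\gamma>0$, Fact 1(c) and Hoeffding's inequality show that this change is $\varepsilon_n$. After the replacement, $Z(\mathbf u^{(j)},1)=0$.

Under (S), put $a_j(v,x)=\nabla_z\delta_j(v,x,z)|_{z=x}$. Then
$$\beta_{ij}(v)=\langle a_j(v,z_i),\Delta_{ij}\rangle+O(h^2),\qquad\Delta_{ij}=\sum_lA_{il}X_{r_{lj}}-X_{r_{ij}}.$$

In the original sample, compare the neighbors of $X_i$ with the $N$ sample points in $B(X_i,\tau(X_i))$. The two sets differ by $|N-k|$ points, and $E|N-k|=O(\sqrt k)$. The sum of $X_l-X_i$ over the second set has conditional variance $O(kh^2)$. Hence
$$\frac1n\sum_i\|\Delta_{ij}-m(X_i)\|=O_{\mathbb P}(hk^{-1/2})=O_{\mathbb P}(k^{-1}+h^2).$$

In the bootstrap sample, put $s_{lj}=X_{r_{lj}}-z_l$. Given the $X_r$ and $z_l$, these steps are independent and of size $O(h)$, with means $m(z_l)+O_\prec(hk^{-1/2})$. Hoeffding's inequality and Fact 1(b) give
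$$\Delta_{ij}=\mathcal Am(z_i)+\{m(z_i)-s_{ij}\}+O_\prec(hk^{-1/2}).$$
Averaged over $i$ against a bounded function of $z_i$, the term in braces is $O_\prec(hk^{-1/2})$.

Replacing the remaining sample averages by integrals costs $O_\prec(hn^{-1/2})$. Put
$$\psi_{\mathbf u,t}(x)=\sum_j\{w_t(x)\dot C_j(\mathbf u|x)-\Gamma_j\}\,a_j(u_j,x),$$
which is uniformly bounded and Lipschitz in $x$. For $\gamma>0$ we have proved, uniformly in $(\mathbf u,t)$,
$$\hat W_n-W=\bar I_n-\int\langle\psi_{\mathbf u,t},m\rangle f+O_{\mathbb P}(k^{-1}+h^2)+\varepsilon_n,\tag{6}$$
and, under $\mathcal H_0$,
$$\hat W_n^*=\frac1n\sum_iw_t(z_i)\chi_{i1}(u_1)\chi_{i2}(u_2)-\int\langle\psi_{\mathbf u,t},\mathcal Am\rangle f+O_\prec(k^{-1}+h^2)+\varepsilon_n.\tag{7}$$
For $\gamma=0$, add $O_{\mathbb P}(n^{-1/2})$ to (6) and $O_\prec(n^{-1/2})$ to (7).

## B Proof of Theorem 1

Part (i) follows from (6) and Theorem 4(i), whose proof in Appendix E is independent of the rest. Under (L) alone, use (5) with $D=0$ and $\lambda_0=O(h)$.

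For (ii), note that each term of $\rho_n$ has the order of a power of $n$. Consider them in the order $k^{-1}$, $n^{-1/2}$, $h^2$, $h^{1+3\gamma}$, and take the first that has the order of $\rho_n$. The terms before it are polynomially smaller.

*The term $k^{-1}$.* The function $\hat G_1^-$ is constant on some interval of length at least $1/k$. On this interval, $u_1\mapsto\hat W_n((u_1,1),0)$ is affine with slope at most $-e^{-d}$. Thus $\|\hat W_n\|_\infty\ge e^{-d}/(2k)$.

*The term $n^{-1/2}$.* Under the uniform law, $\lambda=\lambda_0=0$ and $\hat W_n=\bar I_n+O(k^{-1})+\varepsilon_n$. Apply the central limit theorem at one interior point.

For the last two terms, take
$$Y_1=\vartheta(X)+\epsilon_1,\qquad Y_2=\epsilon_2,\tag{8}$$
with standard logistic errors that are independent of each other and of $X$. Writing $\Delta=\vartheta(x)-\vartheta(z)$, we have $\delta_2=0$ and
$$\delta_1(v,x,z)=\frac{ve^\Delta}{1-v+ve^\Delta}-v=v(1-v)\Delta+O(\Delta^2).$$
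Condition (S) holds when $\vartheta$ is a small multiple of a smooth function.

*The term $h^2$.* Take $f=1$ and $\vartheta=\theta\vartheta_0$, where $\vartheta_0\ne0$ is smooth with compact support in the open cube. Then $\lambda=O(\theta h)$ and $\mathcal A\vartheta-\vartheta=c_dh^2\nabla^2\vartheta+o(h^2)$, where $\nabla^2$ is the Laplacian and $c_d>0$. Fact 1(b) and (5) give
$$\hat W_n(\mathbf u,t)=c_d\theta h^2u_1(1-u_1)u_2\int w_t\nabla^2\vartheta_0+O(\theta^2h^2)+o_{\mathbb P}(h^2).$$
Gaussian convolution is injective, so the integral is nonzero for some $t$. It remains to fix $\theta$ small enough.

*The term $h^{1+3\gamma}$.* Take the density of Theorem 4(ii) and $\vartheta(x)=\theta x_1^2$. For this density $Ew_t(X)=\int w_t+O(h)$. By (6),
$$\hat W_n=J\Psi+O_{\mathbb P}(n^{-1/2}+k^{-1}+h^2),\qquad\Psi(\mathbf u,t)=2\theta u_1(1-u_1)u_2\int_{S_X}w_t(x)\big(x_1-\tfrac12\big)dx.\tag{9}$$
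Again $\Psi\ne0$ by injectivity. ∎

## C Proof of Theorem 2

Condition (1) implies that $\gamma>0$ and that $k^{-1}+h^2+h^{1+3\gamma}=O(n^{-1/2-c})$. By Theorem 4(i), all terms but the first on the right sides of (6) and (7) are $o_{\mathbb P}(n^{-1/2})$, in both norms. This proves (i).

For (ii), take any sequence in $\mathcal P^0_\gamma$, and pass to a subsequence along which the law of $X$ converges weakly. The covariance kernel of $I$,
$$E[w_t(X)w_{t'}(X)]\prod_j(u_j\wedge u_j'-u_ju_j'),$$
then converges. The summands have the square integrable envelope $\sup_{x\in S_X}w_t(x)$, so the traces converge too. The Hilbert space central limit theorem gives $\sqrt n\,\bar I_n\rightsquigarrow\mathbb G$ in $L^2$.

Given the data, the summands in (7) are independent and identically distributed. Their mean is $n^{-1}\sum_iw_t(X_i)e_{i1}(u_1)e_{i2}(u_2)$, computed in the original sample. By (3), this is $O_\prec(k^{-1})$, which is negligible because $\kappa>1/2$.

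Also by (3), the average of $\chi_{lj}(u)\chi_{lj}(u')$ over any original neighborhood is $u\wedge u'-uu'+O_\prec(k^{-1/2})$. The conditional covariance kernel therefore has the same limit as above. The same central limit theorem gives $\sqrt n\,\hat W_n^*\rightsquigarrow\mathbb G$ conditionally, in probability.

The variable $\|\mathbb G\|_2^2$ is a nontrivial weighted sum of independent chi-square variables. Its distribution function is continuous and strictly increasing on $(0,\infty)$. Hence $n\xi_n(\alpha)\to q_\alpha$ in probability, and (ii) follows.

For (iii), the likelihood ratio of $P_n^{\otimes n}$ to $P^{\otimes n}$ has bounded second moment, so the first sequence is contiguous to the second. Thus, under $P_n$, we still have $n\xi_n(\alpha)\to q_\alpha$, and $\hat W_n$ is still equivalent to the sample mean of $w_t(X)\chi_1\chi_2$. This variable now has mean $n^{-1/2}\Theta$, which gives the stated limit.

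Finally, $\Theta\ne0$ because $\mathcal H_0$ fails under $P_n$. In an eigenbasis of the covariance of $\mathbb G$, the shift stochastically increases each squared coordinate, and at least one strictly. The limit therefore exceeds $\alpha$. ∎

## D Proof of Theorem 3

**Part (i).** Use the laws that gave (9). By (7) and Theorem 4(ii),
$$\hat W_n^*=J^*\Psi+O_\prec(n^{-1/2}+k^{-1}+h^2).$$
The remainders here and in (9) are polynomially smaller than $|J|$. Hence $\hat T_n/J^2\to\|\Psi\|_2^2>0$ in probability, whereas $T_n^*/J^2\le\|\Psi\|_2^2/4+o_{\mathbb P}(1)$. Markov's inequality transfers the last bound to the conditional quantile $\xi_n(\alpha)$.

**Part (ii).** Here $\lambda=\lambda_0=0$ and $n^{-1/2}\le n^{-c}/k$. Write $\mathbb P(\hat U_{ij}\le v|\mathcal D)=v+b_{ij}(v)$. Fact 2 gives $b_{ij}\prec k^{-1}$. By Lemma 7, in both samples,
$$H(\mathbf v,g)=\frac1n\sum_ig(z_i)\prod_j\{v_j+b_{ij}(v_j)\}+O_\prec(n^{-c}/k).\tag{10}$$

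*Step 1: only the ties contribute.* With $\bar w_t=\int_{S_X}w_t$, we claim that
$$\frac1n\sum_i\{w_t(z_i)-\bar w_t\}\,b_{ij}(v)\prec n^{-c}/k.\tag{11}$$
In the original sample, $v+b_{ij}(v)=\lfloor kv\rfloor/k$ for all $i$, so (11) follows from Hoeffding's inequality.

For the bootstrap sample, cut $S_X$ into $L^d$ equal cubes, with $L=\lceil h^{-1/2}\rceil$. Permute the cubes uniformly at random by translations, moving the points with them. Keep the resampled indices, and keep the position of each $r_{ij}$ in the list of neighbors ordered by distance. This operation preserves the law of the configuration. It also preserves $b_{ij}$ unless $z_i$ is within $O(h)$ of a face, which concerns a fraction $O(h^{1/2})$ of the indices.

After the permutation, the left side of (11) is therefore, up to $O_\prec(h^{1/2}/k)$, a sum of $L^d$ fixed numbers of size $O_\prec(L^{-d}/k)$, each multiplied by a randomly permuted cube average of $w_t-\bar w_t$. This sum has mean zero. By Azuma's inequality for random permutations it is $O_\prec(L^{-d/2}/k)$. This proves (11).

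From (10) and (11), $H(\mathbf v,w_t)=\bar w_t\hat G_1(v_1)\hat G_2(v_2)+O_\prec(n^{-c}/k)$. Put $s_j(u)=\hat G_j(\hat G_j^-(u))-u$, so that $0\le s_j\prec k^{-1}$. Either statistic then equals
$$\Big(\int\bar w_t^2\,dt\Big)\iint\{u_2s_1(u_1)+u_1s_2(u_2)\}^2\,d\mathbf u+o_{\mathbb P}(k^{-2}).\tag{12}$$

The function $s_j$ is a sawtooth with one triangular tooth for each atom of $\hat G_j$. Suppose that all but $O_\prec(1)$ atoms have mass at most $(q+o_{\mathbb P}(1))/k$. Then
$$k^2\int s_j^2\le\frac{q^2}3+o_{\mathbb P}(1),\qquad k\int us_j(u)\,du\le\frac q4+o_{\mathbb P}(1).$$
The double integral in (12) is thus at most $\{25q^2/72+o_{\mathbb P}(1)\}k^{-2}$. In the original sample every atom has mass $(1+o_{\mathbb P}(1))/k$, and equality holds with $q=1$. It remains to show that some $q<1$ works in the bootstrap sample.

*Step 2: the bootstrap atoms are smaller.* Let $n_{ij}$ be the number of distinct indices $r_{lj}$ with $l\in N_i$. Given the order of the other $n_{ij}-1$ responses, the $n_{ij}$ possible positions of $Y_{r_{ij}j}$ are equally likely and give distinct values of $\hat U_{ij}$. Hence
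$$\mathbb P(\hat U_{ij}=v|\mathcal D)\le\mathbb 1\{v|N_i|\in\mathbb Z\}/n_{ij}.\tag{13}$$
Unless $v$ is a fraction with denominator at most $\log^2n$, at most one value of $|N_i|$ makes this indicator nonzero. There are only $O_\prec(1)$ exceptional fractions.

Consider first the sizes $|N_i|$. For two bootstrap points, the sets of their $2k$ nearest original points are disjoint with probability tending to one. The multiplicities of these $4k=o(n)$ points among the other draws are within total variation $o(1)$ of independent Poisson(1) variables. By the renewal theorem, the two overshoots $|N_i|-k$ are asymptotically independent, and each equals $a\ge0$ with limiting probability $\mathbb P(\mathrm{Poisson}(1)>a)$. By Chebyshev's inequality the empirical frequencies converge to these probabilities, which sum to one. So no value of $|N_i|$ has frequency above $1-e^{-1}+o_{\mathbb P}(1)$.

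Consider next $n_{ij}$, given the $X_r$ and $z_l$. Let $\mu_r$ be the expected number of $l\in N_i$ with $r_{lj}=r$. Then
$$\sum_r\mu_r\ge k,\qquad\mu_r\le1+o(1),\qquad En_{ij}\ge\sum_r(1-e^{-\mu_r}).$$
Suppose that $z_i$ lies outside a boundary strip of width $O(h)$. All nearby radii are then $\ell(1+o(1))$, where $V_d\ell^d=p$. At least $ck$ points satisfy $\ell\le\|X_r-z_i\|\le3\ell/2$. For these, $B(X_r,\ell)$ covers between a fixed positive fraction and one half of $B(z_i,\ell)$. Bernstein's inequality, as in Fact 1, gives $c\le\mu_r\le1/2+o(1)$.

Since $(1-e^{-\mu})/\mu$ is strictly decreasing, $En_{ij}\ge(1-e^{-1}+2c_0)k$ for some $c_0>0$. The bounded differences inequality then gives $n_{ij}\ge(1-e^{-1}+c_0)k$. The boundary indices have $n_{ij}\ge k/\Lambda$ and form a fraction $O(h)$ of the sample, so their contribution is negligible.

Averaging (13) over $i$ and using (10), we may take $q=(1-e^{-1})/(1-e^{-1}+c_0)<1$. The proof ends as in part (i). ∎

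## E Proof of Theorem 4

**Notation.** We always have $\tau\asymp h$ and $m=O(h)$. This proves (i) for $\gamma=0$, so assume $\gamma>0$ in that part and put $\epsilon=h^\gamma$.

Let $\Omega$ be the cube obtained by removing a boundary strip whose width is a large multiple of $h$. The strip contributes $O(h^2)$ to the integrals. For $x\in\Omega$,
$$m(x)=\frac1p\int_{\|z\|\le\tau(x)}z\,\{f(x+z)-f(x)\}\,dz=O(h\epsilon),$$
and $\tau(x+\xi)=\tau(x)(1+O(\epsilon))$ when $\|\xi\|=O(h)$.

Call $\nu$ a kernel if it is a bounded, compactly supported, radially nonincreasing probability density. Write $f_\nu(x)=\int f(x+\tau(x)y)\nu(y)\,dy$.

**Preliminary results.**

**Fact 3.** *For every fixed kernel, $\int_\Omega(f_\nu-f)\langle\psi,m\rangle=O(h^2+h\epsilon^3)$.*

*Proof.* The integral equals
$$\iiint\Phi(x,y,z)\{f(x+y)-f(x)\}\{f(x+z)-f(x)\}\,dx\,dy\,dz,$$
where
$$\Phi(x,y,z)=\mathbb 1_\Omega(x)\,p^{-1}\langle\psi(x),z\rangle\,\mathbb 1\{\|z\|\le\tau(x)\}\,\tau(x)^{-d}\nu(y/\tau(x)).$$
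By polarization, the product of increments is a linear combination of three squares $\{f(x+a)-f(x+b)\}^2$, with $a,b\in\{0,y,z\}$.

The substitution $(x,y,z)\mapsto(x+a+b,-y,-z)$ preserves Lebesgue measure and the corresponding square. Since $\Phi$ is odd in $(y,z)$, twice the integral of that square against $\Phi$ is
$$\iiint\{\Phi(x,y,z)-\Phi(x+a+b,y,z)\}\{f(x+a)-f(x+b)\}^2\,dx\,dy\,dz.$$
The square is $O(\epsilon^2)$. Points $x$ within $O(h)$ of $\partial\Omega$ contribute $O(h^2)$. At other points, the shift changes $\psi$ by $O(h)$ and $\tau$ by a factor $1+O(\epsilon)$. Monotonicity of $\nu$ then gives
$$\iint\sup_{\|\xi\|=O(h)}|\Phi(x,y,z)-\Phi(x+\xi,y,z)|\,dy\,dz=O(h\epsilon).\qquad∎$$

**Proof of (i).** Let $\mathcal E(x)$ be the minimum of $(2p)^{-1}\int_B\|z-x\|^2f(z)\,dz$ over sets $B$ of probability $p$. This is half the squared distance to the measure of Chazal et al. (2011). The minimum is attained at $B(x,\tau(x))$. Thus $\mathcal E$ is Lipschitz, $\mathcal E\asymp h^2$, and $\nabla\mathcal E=-m$ almost everywhere.

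For $x\in\Omega$, let $\bar f$ be the mean of $f$ on $B(x,\tau(x))$, and let $\tilde f$ be its mean with weight $\|z-x\|^2$. Since $p=V_d\tau^d\bar f$,
$$\mathcal E=\frac{d}{2(d+2)}V_d^{-2/d}h^2f_0^{-2/d},\qquad\text{where }f_0=\bar f^{\,1+d/2}\tilde f^{-d/2}.$$
So $f_0$ is a function of $\mathcal E$, and $f_0m$ is the gradient of a function of size $O(h^2)$. Integration by parts gives $\int_\Omega f_0\langle\psi,m\rangle=O(h^2)$.

Moreover,
$$f_0=(1+d/2)\bar f-(d/2)\tilde f+O(\epsilon^2)=f_\nu+O(\epsilon^2),\qquad\nu(y)\propto(1-\|y\|^2)_+ .$$
Fact 3 and $m=O(h\epsilon)$ now prove the first bound.

For the second bound, put $E_z=\{x:\|x-z\|\le\tau(x)\}$ and $\pi(z)=p^{-1}\int_{E_z}f$. By Fubini's theorem,
$$\int\langle\psi,\mathcal Am\rangle f=\int\pi f\langle\psi,m\rangle+O(h^2).$$
Fix $z\in\Omega$ and put $r=\tau(z)$. Let $\bar f_r(x)$ be the mean of $f$ on $B(x,r)$. Near $z$, it is $O(\epsilon/h)$-Lipschitz in $x$ and in the radius. On a ray $x=z+r'\theta$ with $r'=r(1+O(\epsilon))$, we therefore have
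$$V_d\tau(x)^d=p/\bar f_r(z+r\theta)+O(p\epsilon^2).$$
It follows that $E_z$ has volume $p\,E[1/\bar f_r(z+r\theta)]+O(p\epsilon^2)$, where $\theta$ is uniform on the unit sphere. Its symmetric difference with $B(z,r)$ has volume $O(p\epsilon)$. Hence
$$\pi(z)f(z)=f(z)+\bar f_r(z)-E\bar f_r(z+r\theta)+O(\epsilon^2).$$
Both averages have the form $f_\nu(z)$, with kernels $V_d^{-1}\mathbb 1\{\|y\|\le1\}$ and $V_d^{-1}\mathbb P(\theta_1\ge\|y\|/2)$. The first bound and Fact 3 complete the proof.

**Proof of (ii).** We first work on $\mathbb R^d$ with $f=1+\epsilon\phi(x_1)$, where $\phi$ is a trigonometric polynomial of mean zero and $\epsilon$ is now a free small parameter. Rescale so that neighborhoods have mass $V_d$. Only the first coordinate of $m$ is nonzero, and we identify $m$ with it. Square brackets denote the mean over a period.

*Step 1: the cubic terms.* For a function $q$ of $x_1$, put
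$$\mathsf B_\sigma q(x)=V_d^{-1}\int_{\|z\|^d\le\sigma}q(x+z)\,dz,\qquad\mathsf M_\sigma q(x)=V_d^{-1}\int_{\|z\|^d\le\sigma}z_1q(x+z)\,dz.$$
Write $\mathsf B=\mathsf B_1$ and $\mathsf M=\mathsf M_1$, and let $\mathsf S$ denote averaging over the unit sphere. These operators commute. The operators $\mathsf B$ and $\mathsf S$ are symmetric, and $\mathsf M$ is antisymmetric. At $\sigma=1$, the divergence theorem gives
$$\partial_\sigma\mathsf B_\sigma q=\mathsf Sq,\qquad\partial_\sigma^2\mathsf B_\sigma q=d^{-2}\mathsf Bq'',\qquad\partial_\sigma\mathsf M_\sigma q=d^{-1}\mathsf Bq'.$$

Put $\bar\phi=\mathsf B\phi$ and $\mu=\mathsf M\phi$. The function $\sigma=\tau^d$ solves $\sigma+\epsilon\mathsf B_\sigma\phi=1$, and $m=\epsilon\mathsf M_\sigma\phi$. Therefore
$$\sigma=1-\epsilon\bar\phi+\epsilon^2\bar\phi\,\mathsf S\phi+O(\epsilon^3),\qquad m=\epsilon\mu-\epsilon^2\bar\phi\bar\phi'/d+O(\epsilon^3).$$
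We have $[m]=0$ because $m$ is the derivative of a periodic function. Antisymmetry gives $[\phi\mu]=[\bar\phi\,(1-\mathsf S)\mu]=0$. Expanding $fm$ and $f\mathcal Am=f\,\mathsf B_\sigma(fm)$, we obtain
$$[fm]=\epsilon^3j(\phi)+O(\epsilon^4),\qquad[f\mathcal Am]=\epsilon^3j^*(\phi)+O(\epsilon^4),$$
where $j(\phi)=[\phi'\bar\phi^2]/(2d)$ and
$$j^*(\phi)-j(\phi)=\big[\bar\phi\,(1-\mathsf S)(\phi\mu-\bar\phi\bar\phi'/d)\big]-\big[\bar\phi\,(\phi-\mathsf S\phi)\,\mathsf S\mu\big]+\frac{[\bar\phi^2\,\mathsf B\mu'']}{2d^2}.\tag{14}$$

*Step 2: the two cubic forms are not proportional.* Let $\phi_\omega(x)=\cos\omega x+\sin2\omega x$. The Fourier multiplier of $\mathsf B$ is $b(\omega)=\Gamma(d/2+1)(2/\omega)^{d/2}J_{d/2}(\omega)$, where $J_{d/2}$ is the Bessel function. The multiplier of $\mathsf M$ has modulus $|b'(\omega)|$. A direct calculation gives
$$j(\phi_\omega)=\frac\omega{4d}\,b(\omega)\{b(\omega)-b(2\omega)\}.$$

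As $\omega\to0$, this is equivalent to $3\omega^3/\{8d(d+2)\}$. To leading order, $\bar\phi=\phi$, $\mu=\phi'/(d+2)$ and $(1-\mathsf S)q=-q''/(2d)$. Also
$$[\phi^2\phi''']=-2[\phi\phi'\phi'']=[\phi'^3]=-3\omega^3/2.$$
Divided by $j(\phi_\omega)$, the three terms of (14) thus tend to $2/d$, $1$ and $-2/d$. Hence $j^*(\phi_\omega)/j(\phi_\omega)\to2$.

As $\omega\to\infty$, we have $b'(\omega)=O(\omega^{-(d+1)/2})$ and
$$b(\omega)=c\,\omega^{-(d+1)/2}\{\cos(\omega-(d+1)\pi/4)+o(1)\}.$$
Along a sequence on which the cosine equals one, $j(\phi_\omega)\asymp\omega^{-d}$, while (14) is $O(\omega^{-d-1})$. Along this sequence, $j^*(\phi_\omega)/j(\phi_\omega)\to1$.

Fix a large $\omega$ in the sequence and then a large integer $N>4$, so that the ratios at $\omega$ and $\omega/N$ are near $1$ and $2$. A sum of three frequencies from $\pm\{\omega,2\omega,\omega/N,2\omega/N\}$ cannot vanish if it involves both scales. Hence
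$$j(\phi_\omega+a\phi_{\omega/N})=j(\phi_\omega)+a^3j(\phi_{\omega/N}),$$
and likewise for $j^*$. Choose $a$ so that $j^*=0$. Since the two ratios differ, $j\ne0$. Call the resulting function $\phi$, translated so that $\phi(0)=0$.

*Step 3: return to the cube.* Let $\ell=(p/V_d)^{1/d}$ and $\epsilon=\epsilon_0h^\gamma$. Set $f(x)=1+\epsilon\phi(x_1/\ell)$ on the largest whole number of periods starting at $x_1=0$, and $f=1$ on the remaining strip. For small $\epsilon_0$, this is a density satisfying (B$_\gamma$).

Outside a boundary strip of width $O(h)$, the functions $fm$ and $f\mathcal Am$ have size $O(h)$ and period $O(h)$. Their means are
$$J=\ell\{\epsilon^3j(\phi)+O(\epsilon^4)\},\qquad J^*=O(\ell\epsilon^4).$$
Replacing them by their means in an integral against $\psi_1$ costs $O(h^2)$. Taking $\epsilon_0$ small enough proves (ii). ∎

## F Proof of Theorem 5

As in Fact 1, with probability tending to one, the $2k$ nearest neighbors of every $X_i$ lie within distance $O(h)$, and every cube of side $h$ contains $O(k)$ points. The first $k$ neighbors include all other points of $B(X_i,ch)$, and this ball contains a subcube of $S_X$ of side of order $h$. By Bernstein's inequality, the Gram matrix of the monomials in $(X_l-X_i)/h$ has smallest eigenvalue at least $ck$. The least squares weights are therefore $O(1/k)$ and reproduce polynomials. We condition on such a design.

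Fix one margin and drop its index. Put $q_i=F(\hat Q_i|X_i)$ and write $\check\chi_i=\chi_i'+\chi_i''$, where
$$\chi_i'=\mathbb 1\{Y_i\le\hat Q_i\}-q_i,\qquad\chi_i''=q_i-\tilde F_i(\hat Q_i).$$
The quantile $\hat Q_i$ is independent of $Y_i$ and $\tilde F_i$. By (H$_s$) and Hoeffding's inequality, uniformly in $u$,
$$E\check\chi_i=O(h^s),\qquad E(\chi_i'')^2=O(k^{-1}+h^{2s}),\qquad E|q_i-u|=O(k^{-1/2}+h^{s\wedge1}).$$
In particular, $E(\check\chi_i-\chi_i)^2\to0$.

Let $l\ne i$, and replace $Y_i$ by an independent copy. If $Y_i$ enters $\tilde F_l$, then $\check\chi_l$ and $\chi_l''$ change by $O(1/k)$. If it enters $\hat Q_l$, that quantile moves by at most one order statistic. Both functions have bounded variation in the quantile, so their change has norm $O(1/k)$ in $L^1(du)$.

The variables $\chi_i$ and $\chi_i'$ are centered given all responses other than $Y_i$. Their products with $\check\chi_l$ or $\chi_l''$ therefore have integrated expectation $O(1/k)$. Since $\check\chi_i\check\chi_l=\chi_i'\check\chi_l+\chi_i''\chi_l'+\chi_i''\chi_l''$,
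$$\Big|\int E[\check\chi_i\check\chi_l]\,du\Big|+\Big|\int E[\chi_i\check\chi_l]\,du\Big|=O(k^{-1}+h^{2s}).\tag{15}$$
Apart from the $O(nk)$ pairs at distance $O(h)$, the two factors are independent, and the bound improves to $O(h^{2s})$.

Expand $E\|\check W_n-\bar I_n\|_2^2$ as a double sum over $i$ and $l$. The diagonal contributes $o(1/n)$. Under $\mathcal H_0$ the two response samples are independent given the design. Each off-diagonal term therefore either vanishes or factors into two integrals of the form (15). This gives
$$nE\|\check W_n-\bar I_n\|_2^2=o(1)+O(k^{-1}+nh^{4s}),$$
which tends to zero because $\kappa<1-d/(4s)$.

The statements on level and power follow as in Appendix C, with the central limit theorem applied conditionally on the $X_i$. ∎
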